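\documentclass{llncs}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{trace}
\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{As}[Def]{Assumptions}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\mun}{\widehat{\mu}_n}

\begin{document}
\title{Only Chordal Means Escape Smeariness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Fr\'echet mean is smeary if it is unique and yet its sample version misses the rate $n^{-1/2}$. Tran, Eltzner and Huckemann conjectured that every compact space carries a smeary distribution. We ask whether a better choice of loss can avoid this, and answer the question for all closed Riemannian manifolds and all losses that are strictly increasing $C^1$ functions of the distance. Smeariness is absent if and only if the manifold is a round sphere or a standard projective space and the loss is the squared chordal distance. One step uses the recent metric Blaschke theorem. For intrinsic means, medians, power means and Huber means, we show that the Baire generic density is smeary and defeats any given estimator at any given rate. On compact homogeneous spaces, every invariant mean that is not of extrinsic type is smeary for some real analytic density. In particular, this holds for diffusion means at every diffusion time. Full Procrustes means are never smeary for planar shapes, but can be smeary in every higher dimension.
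\end{abstract}

\section{Introduction}

Inference for the location of manifold data usually rests on a sample mean that converges at rate $n^{-1/2}$. For the intrinsic Fr\'echet mean this rate can fail although the population mean is unique. Such \emph{smeariness} was found on the circle by \citet{HH15} and on spheres by \citet{EH19}; see \citet{E22}, \citet{Pal26} and \citet{Nak26} for further examples on spheres and tori. \citet{TEH21} showed that power smeariness causes large finite sample effects for nearby distributions. They conjectured that smeariness occurs on every compact space, and constructed directionally smeary distributions under curvature hypotheses.

A statistician, however, is free to replace the squared distance by another loss. The mean direction on a sphere, for instance, obeys a classical central limit theorem whenever it is unique \citep{HL98,BP05}, and \citet{HEH26} remark that extrinsic and diffusion means appear less prone to slow rates. Behind the conjecture thus lies the question of which spaces, with which losses, are free of smeariness. For losses that grow with the distance we give the complete answer.

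\begin{Th}\label{th:main}
Let $M$ be a closed connected Riemannian manifold with distance $d$ and diameter $D>0$, and let $h\in C^1[0,D]$ be strictly increasing. For means with loss $h\circ d$ the following are equivalent.
\begin{itemize}
\item[(i)] No random variable on $M$ is smeary.
\item[(ii)] No random variable with a density on $M$ is smeary.
\item[(iii)] $M$ is a compact rank one symmetric space and $h$ is \emph{chordal}, that is, $h(t)=a-b\cos(\pi t/D)$ with $a\in\RR$ and $b>0$.
\end{itemize}
\end{Th}

The spaces in (iii) are the round spheres, the real, complex and quaternionic projective spaces and the Cayley plane. The means in (iii) include the mean direction, the principal axis of axial data, the projected mean on $SO(3)$ and the full Procrustes mean of planar shapes. The case $h(t)=t^2$ gives the conjecture for all closed manifolds.

Two further results are proved along the way. If $h'>0$ on $(0,D]$, smeary densities are residual among all densities, and changing the estimator does not help (Theorem~\ref{th:generic} and Corollary~\ref{cor:radial}). On homogeneous spaces, only losses of extrinsic type can avoid smeariness, even among invariant losses that are not functions of the distance (Theorem~\ref{th:hom}).

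The closest earlier work for Theorem~\ref{th:generic} is by \citet{HLy26}, who show for powers $d^q$, $q>1$, that adding a small atom can always destroy uniqueness on a closed manifold, and by \citet{HEH26}, who prove a minimax lower bound near nonunique means. We need dense nonuniqueness within densities and for general losses, and we turn the minimax bound into one for individual distributions.

The last step in the proof of Theorem~\ref{th:main} uses the metric Blaschke theorem from the preprint \citet{OAI26}. It serves only to exclude nonsymmetric manifolds whose injectivity radius equals their diameter, and only when $h'(D)=0$. No other result below depends on it.

\section{Assumptions, Notation and Definitions}

Let $(M,d)$ be a compact metric space with a Borel probability measure $\vol$ of full support. Closed manifolds are smooth, connected and of dimension $m\geq1$. They carry the geodesic distance and the normalized volume, and $\inj(M)$ denotes their injectivity radius. A \emph{loss} $\rho:M\times M\to\RR$ and independent copies $X_1,\ldots,X_n$ of a random variable $X$ on $M$ give the \emph{Fr\'echet functions}
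$$F(p)=\EE[\rho(p,X)]\quad\mbox{and}\quad F_n(p)=\frac1n\sum_{j=1}^n\rho(p,X_j)\,.$$
Their minimizers are the \emph{means} and the \emph{sample means}.

\begin{As}\label{as}
Throughout we assume that
\begin{enumerate}
\item $\rho$ is Lipschitz,
\item $\rho$ is \emph{honest}: $\rho(p,x)>\rho(x,x)$ whenever $p\neq x$,
\item the sample mean $\mun$ is selected from $\argmin F_n$ by an arbitrary but fixed measurable rule, which may be randomized.
\end{enumerate}
\end{As}

The first two hold for the \emph{radial losses} $\rho=h\circ d$ with $h$ strictly increasing and $C^1$. The next definition is that of \citet{TEH21}, with errors measured by $d$ for every loss.

\begin{Def}
Let $X$ have a unique mean $\mu$ and not be a.s.\ constant. With $V=\EE[d(X,\mu)^2]$ and $V_n=\EE[d(\mun,\mu)^2]$, its \emph{modulation} is $\fm_n=nV_n/V$. We call $X$, or its density, \emph{smeary} if $\sup_n\fm_n=\infty$.
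\end{Def}

Let $\cD$ be the set of probability densities, a complete metric space under the norm of $L^1(\vol)$. For integrable $g$, possibly signed or vector valued, put
$$F^g(p)=\int\rho(p,x)\,g(x)\,d\vol(x)\,.$$
The map $g\mapsto F^g$ is continuous from $L^1$ to the uniform norm. If $\delta_{x,r}$ is the uniform density on the ball $B(x,r)$, then $F^{\delta_{x,r}}\to\rho(\cdot,x)$ uniformly as $r\to0$.

\begin{Lem}\label{lem:usc}
(a) Let $\Theta$ be a compact metric space. For continuous $H:\Theta\times M\to\RR$ put $\Gamma(H)=\{(\theta,p):p\in\argmin H(\theta,\cdot)\}$. An open set containing $\Gamma(H)$ contains $\Gamma(H')$ for all $H'$ uniformly close to $H$. If all minimizers are unique, they depend continuously on $\theta$.

(b) For nonempty open $U\subset M$, the set $\cD(U)=\{f\in\cD:\argmin F^f\subset U\}$ is open and nonempty. Its closure contains every density having a mean in $U$.
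\end{Lem}

\begin{proof}
If $H_j\to H$ uniformly and $(\theta_j,p_j)\in\Gamma(H_j)$, every cluster point of this sequence lies in $\Gamma(H)$. This gives (a) and the openness in (b). Let $\mu\in U$. By honesty and (a), $\delta_{\mu,r}\in\cD(U)$ for small $r$. If $\mu$ is a mean of $f$ and $0<\epsilon<1$, it is the only minimizer of $(1-\epsilon)F^f+\epsilon\rho(\cdot,\mu)$. Hence $(1-\epsilon)f+\epsilon\delta_{\mu,r}\in\cD(U)$ for small $r$. \qed
\end{proof}

\section{Kinks Beget Smeariness}

An intrinsic mean cannot be joined to an atom by two minimal geodesics \citep{LB14}. The following definition isolates the reason.

\begin{Def}
We call $\mu\in M$ a \emph{kink point} if there is a Lipschitz homeomorphism $\chi$ from a neighborhood of $0\in\RR^m$ onto one of $\mu=\chi(0)$ such that
\begin{itemize}
\item[(K1)] for almost every $x$, the function $\rho(\chi(\cdot),x)$ is differentiable at $0$, with gradient $g(x)$, and $S=\int gg^T\,d\vol$ is nonsingular;
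\item[(K2)] there are $x_0\in M$ and $v\in\RR^m$ with
$$\limsup_{t\downarrow0}\frac{\rho(\chi(tv),x_0)+\rho(\chi(-tv),x_0)-2\rho(\mu,x_0)}{t}<0\,.$$
\end{itemize}
\end{Def}

\begin{Lem}\label{lem:dense}
If $W$ is a nonempty open set of kink points, the densities with more than one mean are dense in $\cD(W)$.
\end{Lem}

\begin{proof}
Suppose that all densities in a nonempty open subset of $\cD(W)$ have unique means. Choose $f$ in this subset with $\inf f>0$, and let $\mu$ be its mean. Normalization does not change minimizers, so there is $\eta>0$ such that $F^{\tilde f}$ has a unique minimizer whenever $\tilde f\geq0$ and $\|\tilde f-f\|_1\leq2\eta$.

Take $\chi,g,S,x_0$ as in the definition, and note that $g$ is bounded. By dominated convergence, $F^f$ and $\xi:=F^g-F^g(\mu)$ are differentiable at $\mu$ in the chart $\chi$, with derivatives $0$ and $S$. Thus $\mu$ is the only zero of $\xi:M\to\RR^m$ in some open neighborhood $U$. Put $f_\theta=f-\langle\theta,g\rangle$, so that
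$$F^{f_\theta}=F^f-\langle\theta,\xi\rangle+\mathrm{const}\,.$$
Let $\Theta\subset\RR^m$ be a closed ball about $0$, so small that $f_\theta\geq0$, $\|f_\theta-f\|_1\leq\eta$ and $\argmin F^{f_\theta}\subset U$ for all $\theta\in\Theta$.

For $\theta\neq0$ the gradient of $F^{f_\theta}$ at $\mu$ is $-S\theta\neq0$. Its minimizer $p$ therefore satisfies $\langle\theta,\xi(p)\rangle>F^f(p)-F^f(\mu)\geq0$. So all pairs $(\theta,p)$ with $p$ minimizing $F^{f_\theta}$ lie in the open subset
$$O=\{(\theta,p)\in\Theta\times U:\ \theta\notin\partial\Theta\ \mbox{ or }\ \langle\theta,\xi(p)\rangle>0\}$$
of $\Theta\times M$. By Lemma~\ref{lem:usc}(a), the same is true for $F^{f_\theta}+\epsilon\rho(\cdot,x_0)$ with some $0<\epsilon\leq\eta$. None of these functions is minimized at $\mu$, because of (K2) and the differentiability of $F^{f_\theta}$ at $\mu$. Applying the lemma again, we find $r>0$ such that the minimizers $p(\theta)$ of $F^{f_\theta+\epsilon\delta_{x_0,r}}$ satisfy
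$$(\theta,p(\theta))\in O\quad\mbox{and}\quad p(\theta)\neq\mu\qquad\mbox{for all }\theta\in\Theta\,.$$
By the choice of $\eta$, the point $p(\theta)$ is unique, hence continuous in $\theta$. The vector field $\theta\mapsto\xi(p(\theta))$ then points outward along $\partial\Theta$ and has no zero in $\Theta$. This contradicts Brouwer's theorem. \qed
\end{proof}

\begin{Th}\label{th:generic}
Let $W$ be a nonempty open set of kink points. Let $T_n$ be any, possibly randomized, $M$-valued estimators based on $X_1,\ldots,X_n$, and let $0<a_n\to0$. Then all $f$ in a dense $G_\delta$ subset of $\cD(W)$ have a unique mean $\mu$ and satisfy
$$\limsup_{n\to\infty}\ \Prb_f\{d(T_n,\mu)>a_n\}\geq\frac12\,.$$
In particular, the smeary densities are residual in $\cD(W)$.
\end{Th}

\begin{proof}
Let $\cU_k$ be the interior of the set of $f\in\cD(W)$ such that $\argmin F^f$ has diameter less than $1/k$ and
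$$\Prb_f\{d(T_n,\argmin F^f)>a_n\}>\frac12-\frac1k\quad\mbox{for some }n\geq k\,.$$
Every $f\in\bigcap_k\cU_k$ has the asserted properties. By Baire's theorem and Lemma~\ref{lem:dense}, it suffices to show that each $f_0\in\cD(W)$ with two means $\mu_1\neq\mu_2$ lies in the closure of $\cU_k$.

We use the two point argument of \citet{HEH26}. Put $r=d(\mu_1,\mu_2)$ and fix $n\geq k$ with $a_n<r/4$. By the triangle inequality, $\Prb_{f_0}\{d(T_n,\mu_j)\geq r/2\}\geq1/2$ for some $j\in\{1,2\}$. Let $U\subset W$ be an open ball about $\mu_j$ of radius less than $\min\{r/4,1/(2k)\}$. Passing from $f_0$ to $f$ changes probabilities for samples of size $n$ by at most $n\|f-f_0\|_1$. Hence the open set
$$\{f\in\cD(U):\ n\|f-f_0\|_1<1/k\}$$
is contained in $\cU_k$. Its closure contains $f_0$ by Lemma~\ref{lem:usc}(b).

Finally, $T_n=\mun$ and $a_n=n^{-1/4}$ give $nV_n\geq\sqrt n/3$ infinitely often. \qed
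\end{proof}

\begin{Cor}\label{cor:radial}
Let $h\circ d$ be a radial loss on a closed Riemannian manifold $M$ of diameter $D$. If $\inj(M)<D$ or $h'(D)>0$, there is a smeary density. If $h'>0$ on $(0,D]$, Theorem~\ref{th:generic} holds with $\cD(W)=\cD$.
\end{Cor}

\begin{proof}
For a unit tangent vector $u$ let $\tau(u)$ be the distance to the cut point in direction $u$. It is continuous on the unit tangent bundle \citep[Section III.4]{Sak96}. Its range is $[\inj(M),D]$, since that bundle is connected for $m\geq2$ and $\tau\equiv D$ for $m=1$. The set
$$W=\{\mu\in M:\ h'(\tau(u))>0\mbox{ for some unit }u\in T_\mu M\}$$
is open. As $h'$ cannot vanish on an interval of positive length, $W$ is nonempty under the first hypothesis. Under the second, $W=M$.

Let $\mu\in W$ and $\chi=\exp_\mu$. Almost every $x$ equals $\exp_\mu(tu)$ with $0<t<\tau(u)$, and then $g(x)=-h'(t)u$. Since $h'\not\equiv0$ on $(0,\inj(M))$, we have (K1).

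The points joined to $\mu$ by at least two minimal geodesics are dense in the cut locus of $\mu$ \citep{Bis77}. So there is such a point $x_0$ with $h'(d(\mu,x_0))>0$. Let $u_1\neq u_2$ be the initial directions of two of these geodesics. By the first variation formula,
$$d(\exp_\mu w,x_0)\leq d(\mu,x_0)-\langle u_j,w\rangle+o(|w|)\,,\qquad j=1,2\,.$$
With $v=u_1-u_2$, use $j=1$ for $w=tv$ and $j=2$ for $w=-tv$. The upper limit in (K2) is then at most $-h'(d(\mu,x_0))\,|v|^2<0$. \qed
\end{proof}

The densities obtained here are only known to be integrable, and the slow rate is only shown along a subsequence. With symmetry both can be improved.

\section{Smeariness on Homogeneous Spaces}

In this section a compact Lie group $G$ acts transitively and isometrically on the closed manifold $M$, and $\rho$ is \emph{invariant}: $\rho(\gamma p,\gamma x)=\rho(p,x)$ for all $\gamma\in G$.

\begin{Def}
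The loss is of \emph{extrinsic type} if
$$\rho(p,x)=|\Phi(p)-\Psi(x)|^2+\mathrm{const}$$
for equivariant maps $\Phi,\Psi$ from $M$ to a finite dimensional orthogonal representation of $G$, where $\Phi$ is an embedding.
\end{Def}

The means are then the nearest point projections of $\EE[\Psi(X)]$ to $\Phi(M)$.

Call a continuous function \emph{$G$-finite} if its translates span a finite dimensional space. Such functions are real analytic, and they are dense in $C(M)$ by the Peter--Weyl theorem. Let $\cA$ be the space of those with integral zero. By invariance, $F^1$ is constant and
$$\cF=\{F^g:g\in\cA\}$$
is a $G$-invariant subspace of $\cA$.

\begin{Lem}\label{lem:embed}
There is an equivariant analytic embedding $\Phi$ of $M$ into a sphere about $0\in\RR^N$ whose components lie in $\cF$. If $\dim\cF<\infty$, the loss is of extrinsic type.
\end{Lem}

\begin{proof}
For $p\neq q$, the function $\rho(p,\cdot)-\rho(q,\cdot)$ is negative at $p$ and positive at $q$. Being nonconstant, it is not orthogonal to $\cA$. So $\cF$ separates points.

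Exhaust $\cF$ by an increasing sequence of finite dimensional invariant subspaces. Their $L^2$-orthonormal bases define equivariant maps $\Phi_j$ into spheres. For a fixed $o\in M$, the stabilizers of the $\Phi_j(o)$ decrease to the stabilizer of $o$. A decreasing sequence of closed subgroups of a compact Lie group is eventually constant. Hence some $\Phi_j$ is an injective orbit map, and so an embedding.

If $\dim\cF<\infty$, define $\Phi$ by an orthonormal basis of all of $\cF$. The function $\rho(\cdot,x)-F^1$ is a uniform limit of elements of $\cF$, so it equals $-2\langle\Phi(\cdot),\Psi(x)\rangle$ for a unique $\Psi(x)$. By uniqueness $\Psi$ is equivariant. Both $|\Phi|$ and $|\Psi|$ are constant, which gives the claim. \qed
\end{proof}

\begin{Lem}\label{lem:slow}
Let $f=1+g>0$ with $g\in\cA$. If $F^f$ has a unique minimizer $\mu$ and its Hessian at $\mu$ is singular, then $\liminf_n n^{-2/3}\fm_n>0$.
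\end{Lem}

\begin{proof}
Write $F=F^f$ and $\Delta_p=\rho(p,\cdot)-\rho(\mu,\cdot)$. By Lemma~\ref{lem:embed}, $\Phi=F^{w}$ with $w\in\cA^N$. Thus
$$|\Phi(p)-\Phi(\mu)|=\Big|\int\big(\Delta_p-\EE[\Delta_p(X)]\big)\,w\,d\vol\Big|\leq\|w\|_2\sqrt{\frac{\Var\Delta_p(X)}{\min f}}\,,$$
and so $\Var\Delta_p(X)\geq\sigma^2d(p,\mu)^2$ for some $\sigma>0$.

Let $v$ be a unit vector in the kernel of the Hessian. By minimality, the third derivative of $t\mapsto F(\exp_\mu tv)$ also vanishes at $0$. Hence $F(\exp_\mu tv)-F(\mu)\leq Ct^4$ for some $C>0$. Define $t_n$ by $C\sqrt n\,t_n^3=\sigma/2$, and put $p_n=\exp_\mu(t_nv)$ and
$$Z_n(p)=\sqrt n\,\big((F_n-F)(p)-(F_n-F)(\mu)\big)\,.$$
The variables $\Delta_{p_n}(X)/t_n$ are uniformly bounded and, for large $n$, have variance at least $\sigma^2$. A standard normal variable is below $-1$ with probability greater than $1/7$. By the Berry--Esseen theorem, for large $n$,
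$$\Prb\{Z_n(p_n)\leq-\sigma t_n\}\geq1/7\,.$$
The maximal inequality for Lipschitz parametric classes \citep[Example 19.7 and Corollary 19.35]{vdV98} gives $\EE\sup_{d(p,\mu)\leq r}|Z_n(p)|\leq C'r$ for small $r$, with $C'$ independent of $n$ and $r$. For $r_n=\sigma t_n/(28C')$, this supremum is less than $\sigma t_n/2$ with probability at least $13/14$.

With probability at least $1/14$ both events occur. Then for all $p$ with $d(p,\mu)\leq r_n$,
$$\sqrt n\,\big(F_n(p_n)-F_n(\mu)\big)\leq-\sigma t_n/2<Z_n(p)\leq\sqrt n\,\big(F_n(p)-F_n(\mu)\big)\,,$$
so no such $p$ is a sample mean. Hence $V_n\geq r_n^2/14$, a positive multiple of $n^{-1/3}$. \qed
\end{proof}

\begin{Th}\label{th:hom}
If an invariant loss is not of extrinsic type, there is a real analytic function $g$ such that, for all small $\epsilon>0$, the function $1+\epsilon g$ is a smeary density with $\liminf_n n^{-2/3}\fm_n>0$.
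\end{Th}

\begin{proof}
By Lemma~\ref{lem:embed}, $\dim\cF=\infty$. Since $F^{1+\epsilon g}=\mathrm{const}+\epsilon F^g$, by Lemma~\ref{lem:slow} it suffices to find a function in $\cF+\RR$ with a unique minimizer at which the Hessian is singular. As in Klingenberg's lemma on nearest cut points, we follow a family of minimization problems until it first degenerates.

\emph{Step 1: the family.} Identify $M$ with $\Phi(M)\subset\RR^N$, use the induced metric, and let $\Pi_x$ be the orthogonal projection onto $T_xM$. Fix $r>0$ so small that, for all $x\in M$, the map $\Pi_x$ is an analytic chart on $U_x=\{p\in M:|p-x|<2r\}$ and $U_x$ avoids the cut locus of $x$. Let $C$ bound the Hessians of all the functions $\frac12|\cdot-x|^2$ on $M$, and put $s_0=4/r^2$.

If Hessians were bounded on the unit ball of $(\cF,\|\cdot\|_\infty)$, this ball would be precompact by the Arzel\`a--Ascoli theorem, which is impossible in infinite dimension. Changing sign if necessary, we find $\psi\in\cF$ with $\|\psi\|_\infty\leq1$ whose Hessian has an eigenvalue below $-Cs_0$ at some point. For $x\in M$ and $s>0$ put
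$$H_{x,s}(p)=\psi(p)+\frac s2|p-x|^2=\psi(p)-s\langle p,x\rangle+\mathrm{const}\,.$$
These functions belong to $\cF+\RR$. For $s\geq s_0$, comparison with $p=x$ shows that their minimizers satisfy $|p-x|\leq2/\sqrt s\leq r$.

\emph{Step 2: the critical parameter.} Call $s$ \emph{regular} if, for every $x$, the function $H_{x,s}$ has a unique minimizer $p(x,s)$ and a positive definite Hessian there. Having such a minimizer is an open condition in $C^2(M)$. By compactness, the regular $s$ form an open set. It contains all large $s$, since $H_{x,s}/s\to\frac12|\cdot-x|^2$ in $C^2$, uniformly in $x$.

If $s_0$ were regular, $x\mapsto p(x,s_0)$ would be continuous and homotopic to the identity, hence onto. Every point would minimize some $H_{x,s_0}$, so $\Hess\psi\geq-Cs_0$ everywhere, contrary to the choice of $\psi$. Thus there is a largest nonregular value $s_*\geq s_0$. Choose $x$ at which regularity fails, and let $E=\argmin H_{x,s_*}\subset U_x$. It remains to show that $E$ is a single point, for then the Hessian there must be singular.

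\emph{Step 3: $\Pi_x(E)$ is convex.} This step adapts an argument from optimal transport, cf.\ \citet{Loe09}. For $y\in M$ put
$$v_s(y)=\max_{p\in M}\big(s\langle p,y\rangle-\psi(p)\big)\,.$$
The inequality $v_{s_*}(y)\geq v_{s_*}(x)+s_*\langle z,y-x\rangle$ holds for $z\in E$, hence for every $z$ in the convex hull of $E$ in $\RR^N$. Fix such a $z$, and let $y_s\in M$ minimize
$$y\mapsto v_s(y)-s_*\langle z,y\rangle+|y-x|^2\,.$$
For $s=s_*$ the only minimizer is $x$, so $y_s\to x$ as $s\downarrow s_*$. For $s>s_*$ the maximizer defining $v_s(y)$ is unique, so $v_s$ is differentiable with gradient $s\Pi_yp(y,s)$. Therefore
$$\Pi_{y_s}\big(s\,p(y_s,s)-s_*z+2(y_s-x)\big)=0\,.$$
Any cluster point $p$ of $p(y_s,s)$ as $s\downarrow s_*$ lies in $E$ and satisfies $\Pi_xp=\Pi_xz$. This proves convexity.

\emph{Step 4: conclusion.} If $E$ had two points, some line would meet $\Pi_x(E)$ in a compact segment of positive length, contained in the open set $\Pi_x(U_x)$. In this chart the analytic function $H_{x,s_*}$ is constant on the segment, hence also slightly beyond its endpoints. This gives minimizers outside $E$, a contradiction. \qed
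\end{proof}

\section{Chordal Means}

\begin{Th}\label{th:cross}
Let $h\circ d$ be a radial loss on a compact rank one symmetric space.
\begin{itemize}
\item[(a)] If $h$ is chordal, every $X$ with a unique mean has $\sup_n nV_n<\infty$.
\item[(b)] Otherwise, every $\mu\in M$ is the unique mean of a positive real analytic density for which
$$F(p)-F(\mu)=c\,d(p,\mu)^4+O\big(d(p,\mu)^6\big)$$
with $c>0$, and $\liminf_n n^{-2/3}\fm_n>0$.
\end{itemize}
\end{Th}

\begin{proof}
Rescale so that $D=\pi$.

(a) This is the classical eigenvalue gap argument. Embed $M$ in a Euclidean space so that $\langle p,x\rangle=\cos^2(d(p,x)/2)$. For spheres use $x\mapsto(1,x)/\sqrt2$, and for projective spaces use Hermitian projections of rank one. In every case, including the Cayley plane, $M$ becomes the set of primitive idempotents of a simple Euclidean Jordan algebra \citep{Hir65}. The spectral theorem \citep[Theorem III.1.2]{FK94} gives
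$$A:=\EE[X]=\sum_j\lambda_jc_j\,,\qquad\lambda_1\geq\lambda_2\geq\ldots\,,$$
with orthonormal $c_j\in M$ such that $\sum_j\langle p,c_j\rangle=1$ for all $p\in M$. The means maximize $\langle p,A\rangle$, and
$$\langle c_1-p,A\rangle=\sum_{j\geq2}(\lambda_1-\lambda_j)\langle p,c_j\rangle\geq\frac{\lambda_1-\lambda_2}{2}\,|p-c_1|^2\,.$$
So the mean is unique exactly if $\lambda_1>\lambda_2$, and then $\mu=c_1$. With $A_n=\frac1n\sum_jX_j$ we have $\langle\mun-\mu,A_n\rangle\geq0$, whence
$$\frac{\lambda_1-\lambda_2}{2}\,|\mun-\mu|^2\leq\langle\mun-\mu,A_n-A\rangle\leq|\mun-\mu|\,|A_n-A|\,.$$
Since $\EE|A_n-A|^2\leq1/n$ and $d(p,\mu)^2\leq\frac{\pi^2}{2}|p-\mu|^2$, we obtain $nV_n\leq2\pi^2/(\lambda_1-\lambda_2)^2$.

(b) Put $z(x)=\cos d(x,\mu)$. The spherical functions of $M$ are $\varphi_k\circ z$, where $\varphi_k=P_k^{(\alpha,\beta)}/P_k^{(\alpha,\beta)}(1)$ are Jacobi polynomials with parameters $\alpha=m/2-1\geq\beta\geq-1/2$ depending on $M$ \citep{Gan67}. They are the orthogonal polynomials for the law of $z$ under $\vol$. The mean value property of spherical functions gives
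$$F^{\varphi_k\circ z}=h_k\,\varphi_k\circ z\,,\qquad h_k=\int h(d(x,\mu))\,\varphi_k(z(x))\,d\vol(x)\,.$$
Here $h_1<0$, as it is the covariance of a strictly increasing and a strictly decreasing function of $d(x,\mu)$. If $h_k=0$ for all $k\geq2$, then $h(t)$ is an affine function of $\cos t$, hence chordal. So fix $k\geq2$ with $h_k\neq0$. For small $\epsilon>0$,
$$f=1+\epsilon\left(\frac{\varphi_k}{h_k}-\frac{\varphi_k'(1)}{\varphi_1'(1)}\,\frac{\varphi_1}{h_1}\right)\circ z$$
is a positive density. As $\varphi_1$ is affine,
\begin{equation}\label{eq:quartic}
F^f(p)-F^f(\mu)=\epsilon\int_{z(p)}^1\big(\varphi_k'(1)-\varphi_k'(y)\big)\,dy\,.
\end{equation}
The polynomial $\varphi_k'$ is a positive multiple of $P_{k-1}^{(\alpha+1,\beta+1)}$, so it is nonconstant and attains its maximum on $[-1,1]$ at $1$ \citep[(4.21.7) and Theorem 7.32.1]{Sze75}. Thus (\ref{eq:quartic}) is positive for $p\neq\mu$. Its leading term at $\mu$ is $\epsilon\varphi_k''(1)\,d(p,\mu)^4/8$, and $\varphi_k''(1)>0$ by the same derivative formula. Lemma~\ref{lem:slow} completes the proof. \qed
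\end{proof}

The \emph{metric Blaschke theorem} \citep{OAI26} states that a closed connected smooth Riemannian manifold of positive dimension whose injectivity radius equals its diameter is, up to scale, a standard compact rank one symmetric space. This is classical unless the manifold has the cohomology ring of $\mathbb CP^k$ or $\mathbb HP^k$, $k\geq2$, or of the Cayley plane; see \citet{Bes78} and the survey by \citet{McK15}.

\begin{proof}[of Theorem~\ref{th:main}]
Theorem~\ref{th:cross}(a) shows that (iii) implies (i), which implies (ii). Assume (ii). Corollary~\ref{cor:radial} gives $h'(D)=0$ and $\inj(M)=D$. By the metric Blaschke theorem, $M$ is a compact rank one symmetric space. By Theorem~\ref{th:cross}(b), $h$ is chordal. \qed
\end{proof}

\section{Examples}

Kendall's shape space $\Sigma_\ell^k$ of $k>\ell\geq2$ landmarks in $\RR^\ell$ is the quotient by $SO(\ell)$ of the unit sphere $\mathbb S\subset\RR^{\ell\times(k-1)}$, see \citet{DM16}. Let $\vol$ be the image of the uniform measure. The full Procrustes mean has the loss $\sin^2d$.

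\begin{Cor}
Smeary full Procrustes means exist on $\Sigma_\ell^k$ if and only if $\ell\geq3$.
\end{Cor}

\begin{proof}
For $\ell=2$ the space is $\mathbb CP^{k-2}$ with $D=\pi/2$. The loss is chordal, so Theorem~\ref{th:cross}(a) applies.

For $\ell\geq3$ we apply Theorem~\ref{th:generic} to the open set of shapes $[p]$ with $p$ of rank $\ell$. There the action is free, and we take for $\chi$ the horizontal exponential map. We have $\cos d([p],[x])=\Lambda(xp^T)$, where $\Lambda(B)=\max_{R\in SO(\ell)}\tr(RB)$. This convex function is differentiable outside a cone of measure zero, and the linear map $x\mapsto xp^T$ is onto. So the loss is differentiable at $[p]$ for almost all $x$. Near $[p]$ the distance is Riemannian, and (K1) follows as in Corollary~\ref{cor:radial}.

For (K2), let $J$ be a hyperplane reflection and $x_0=cJ(pp^T)^{-1}p$, with $c>0$ such that $x_0\in\mathbb S$. Then $x_0p^T=cJ$. The maximum $\Lambda(cJ)=c(\ell-2)>0$ is attained whenever $RJ$ is a hyperplane reflection. As $x_0$ has rank $\ell$, its orbit has several distinct points nearest to $p$, at a distance in $(0,\pi/2)$. They give distinct horizontal directions $u_1,u_2$ at $p$, and $\sin^2$ has positive derivative at that distance. The first variation argument of Corollary~\ref{cor:radial}, carried out in $\mathbb S$, yields (K2). \qed
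\end{proof}

The diffusion mean at time $t>0$ has the loss $-\log k_t$, where $k_t$ is the heat kernel. Its smeariness on spheres was studied by \citet{EHHS23}.

\begin{Cor}
On every closed homogeneous Riemannian manifold and for every $t>0$, some positive real analytic density has a smeary diffusion mean.
\end{Cor}

\begin{proof}
The loss is smooth and invariant. It is honest by the Cauchy--Schwarz inequality, since $k_t(p,x)=\langle k_{t/2}(p,\cdot),k_{t/2}(x,\cdot)\rangle$ and, for $p\neq x$, these two functions are distinct and of equal norm.

Suppose that the loss is of extrinsic type. For $p,x\in M$ and $Y$ in the Lie algebra of $G$, the function $a(s)=\log k_t(e^{sY}p,x)$ is then bounded on $\RR$ and extends to an entire function. On the Laplace eigenspace with eigenvalue $\lambda$ and dimension $n_\lambda$, the field $Y$ acts with $L^2$ operator norm at most $C\sqrt\lambda$, and point evaluations have norm $\sqrt{n_\lambda}$. The spectral expansion of $k_t$ therefore gives, for complex $s$,
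$$|e^{a(s)}|\leq\sum_\lambda n_\lambda e^{-\lambda t+C\sqrt\lambda|s|}\leq e^{C^2|s|^2/(2t)}\sum_\lambda n_\lambda e^{-\lambda t/2}\,.$$
An entire function whose real part has a quadratic upper bound is a polynomial, so $a$ is constant. As $p$ and $Y$ are arbitrary, $k_t(\cdot,x)$ is constant, contradicting honesty. Now apply Theorem~\ref{th:hom}. \qed
\end{proof}

Finally, monotonicity cannot be dropped from Theorem~\ref{th:main}. On the circle of length $2\pi$ take the honest loss given by $h(t)=2-\cos2t-\cos3t$. Suppose that a nonconstant Fr\'echet function has a minimizer, say $0$, with $F''(0)=0$. Then also $F'(0)=F'''(0)=0$, which forces
$$F(p)=\mathrm{const}+c\,(4\cos3p-9\cos2p)$$
with $c>0$. But then $F(\pi)<F(0)$. So every unique mean satisfies $F(p)-F(\mu)\geq\kappa\,d(p,\mu)^2$ for some $\kappa>0$. Hence $\kappa\,d(\mun,\mu)$ is at most the Lipschitz constant of $F_n-F$, whose second moment is $O(1/n)$, and no random variable is smeary.

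\begin{thebibliography}{}

\bibitem[Besse(1978)]{Bes78}
Besse, A.~L. (1978). {\em Manifolds all of whose Geodesics are Closed}. Springer.

\bibitem[Bhattacharya and Patrangenaru(2005)]{BP05}
Bhattacharya, R.~N. and V.~Patrangenaru (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. {\em Ann. Statist.} 33, 1225--1259.

\bibitem[Bishop(1977)]{Bis77}
Bishop, R.~L. (1977). Decomposition of cut loci. {\em Proc. Amer. Math. Soc.} 65, 133--136.

\bibitem[Dryden and Mardia(2016)]{DM16}
Dryden, I.~L. and K.~V. Mardia (2016). {\em Statistical Shape Analysis} (2nd ed.). Wiley.

\bibitem[Eltzner(2022)]{E22}
Eltzner, B. (2022). Geometrical smeariness -- a new phenomenon of Fr\'echet means. {\em Bernoulli} 28, 239--254.

\bibitem[Eltzner et~al.(2023)]{EHHS23}
Eltzner, B., P.~Hansen, S.~F. Huckemann, and S.~Sommer (2023). Diffusion means in geometric spaces. {\em Bernoulli} 29, 3141--3170.

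\bibitem[Eltzner and Huckemann(2019)]{EH19}
Eltzner, B. and S.~F. Huckemann (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. {\em Ann. Statist.} 47, 3360--3381.

\bibitem[Faraut and Kor\'anyi(1994)]{FK94}
Faraut, J. and A.~Kor\'anyi (1994). {\em Analysis on Symmetric Cones}. Oxford University Press.

\bibitem[Gangolli(1967)]{Gan67}
Gangolli, R. (1967). Positive definite kernels on homogeneous spaces and certain stochastic processes related to L\'evy's Brownian motion of several parameters. {\em Ann. Inst. H. Poincar\'e B} 3, 121--226.

\bibitem[Hendriks and Landsman(1998)]{HL98}
Hendriks, H. and Z.~Landsman (1998). Mean location and sample mean location on manifolds: asymptotics, tests, confidence regions. {\em J. Multivariate Anal.} 67, 227--243.

\bibitem[Hirzebruch(1965)]{Hir65}
Hirzebruch, U. (1965). \"Uber Jordan-Algebren und kompakte Riemannsche symmetrische R\"aume vom Rang 1. {\em Math. Z.} 90, 339--354.

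\bibitem[Hotz and Huckemann(2015)]{HH15}
Hotz, T. and S.~Huckemann (2015). Intrinsic means on the circle: Uniqueness, locus and asymptotics. {\em Ann. Inst. Statist. Math.} 67, 177--193.

\bibitem[Huckemann and Lytchak(2026)]{HLy26}
Huckemann, S.~F. and A.~Lytchak (2026). Dense uniqueness and dense nonuniqueness of Fr\'echet means. arXiv:2610.11946.

\bibitem[Hundrieser et~al.(2026)]{HEH26}
Hundrieser, S., B.~Eltzner, and S.~F. Huckemann (2026). A lower bound for estimating Fr\'echet means. {\em Ann. Inst. Statist. Math.}, published online. arXiv:2402.12290.

\bibitem[Le and Barden(2014)]{LB14}
Le, H. and D.~Barden (2014). On the measure of the cut locus of a Fr\'echet mean. {\em Bull. London Math. Soc.} 46, 698--708.

\bibitem[Loeper(2009)]{Loe09}
Loeper, G. (2009). On the regularity of solutions of optimal transportation problems. {\em Acta Math.} 202, 241--283.

\bibitem[McKay(2015)]{McK15}
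McKay, B. (2015). Summary of progress on the Blaschke conjecture. arXiv:1309.1326.

\bibitem[Nakabayashi(2026)]{Nak26}
Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fr\'echet function and nonstandard asymptotics of sample Fr\'echet means. arXiv:2610.28301.

\bibitem[OpenAI(2026)]{OAI26}
OpenAI (2026). The metric Blaschke theorem. Preprint of 23 September 2026, \texttt{github.com/openai/math}.

\bibitem[Pal(2026)]{Pal26}
Pal, S. (2026). Sharp support thresholds for smeariness of absolutely continuous measures on spheres. arXiv:2606.02144.

\bibitem[Sakai(1996)]{Sak96}
Sakai, T. (1996). {\em Riemannian Geometry}. American Mathematical Society.

\bibitem[Szeg\H{o}(1975)]{Sze75}
Szeg\H{o}, G. (1975). {\em Orthogonal Polynomials} (4th ed.). American Mathematical Society.

\bibitem[Tran et~al.(2021)]{TEH21}
Tran, D., B.~Eltzner, and S.~Huckemann (2021). Smeariness begets finite sample smeariness. arXiv:2103.00469.

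\bibitem[van~der Vaart(1998)]{vdV98}
van~der Vaart, A.~W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
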